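# Prime Markov Random Fields and the Cost of Exact Multiresolution Models on Tori

Claude

*Autonomous unpublished manuscript*

**Abstract:** Reducing the resolution of a Markov Random Field (MRF) usually destroys its locality. Auxiliary variables can restore it, and this paper determines how large they must be. We consider isotropic nearest-neighbor fields with $q$ states in dimension $d\ge2$, on tori with a fixed dyadic cross-section. The coarse model must be homogeneous and exact for all large lengths, with parameters independent of the length. It is shown that, for almost every such field, *every* local stochastic transformation with dyadic scale factor $k\ge 2$ obeys a dichotomy. Either coarse layers computed from disjoint slabs are independent, or auxiliary variables on the coarse edges need at least $q^{k^{d-1}}$ states. For block transformations this number is attained. The same holds for the planar zero-field Ising model at every temperature, including the critical one, on sufficiently wide dyadic tori. The proof shows that these fields are *prime*: their partition function is an irreducible exponential sum in the length of the torus.

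**Key-words:** Markov Random Fields, multiresolution analysis, subsampling, renormalization group, auxiliary variables, transfer matrix, irreducible exponential sum

## 1 Introduction

Markov Random Fields are used in image analysis because their simulation involves only local computations [6]. A multiresolution algorithm would like to have the same advantage at each level of a pyramid. The coarse levels are usually derived from the fine one by subsampling [11] or by the stochastic transformations of the renormalization group [7]. In general they are no longer local.

Pérez and Heitz [19] explained these losses through the restriction of a field to part of a finite graph. They gave a graph on which the restriction is Markovian, and proved it minimal under two non-cancellation hypotheses, (H1) and (H2). They also discussed auxiliary variables attached to edges, and they proposed to catalogue the situations in which locality survives. Their results leave two ways out. One may tune the transformation to the field, so that cancellations do occur. One may also accept a nonlocal coarse field and represent it as the visible part of a small local model.

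Later work bears on both possibilities. Van Enter, Fernández and Sokal [4] proved that several standard transformations of the low-temperature Ising model produce non-Gibbsian measures. Lenggenhager *et al.* [14] and Bertoni and Renes [1] gave information-theoretic conditions under which a tuned transformation creates no long-range couplings. Exact blocking produces edge variables with $q^{k^{d-1}}$ states [15], and Lyu and Kawashima [17] use the growth of mutual information to explain the difficulties of block-spin methods. The size of a hidden model is classically bounded below by a rank [8], and tensor representations are rigid under an injectivity assumption [18]. Both properties have to be checked for each transformation. We know of no published lower bound which allows hidden variables and covers all transformations.

It is shown here that, on tori, the problem reduces to a property of the fine field alone, which we call *primality*. No hypothesis of positivity, symmetry or information preservation is placed on the transformation, and its windows may overlap. The following results are obtained:

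- if the field is prime, an exact homogeneous model of a transformed field needs a transfer matrix as large as that of the fine field, unless the transformation makes separated layers independent (Theorem 1);
- almost every isotropic nearest-neighbor field, in any dimension $d\ge2$ and with any number of states, is prime on dyadic tori (Theorem 2);
- the planar zero-field Ising model is prime at every temperature, when the width is divisible by a large enough power of two (Theorem 3);
- for monotone transformations of that model, at all but countably many temperatures, a bound with half the exponent holds on infinite cylinders (Theorem 4).

The factorization of exponential sums goes back to Ritt [20], and spectral obstructions to maps between Markov chains are familiar in symbolic dynamics [2]. Theorem 3 uses Kaufman's spectrum [10] and a method of Dvornicich and Zannier [3].

Section 2 introduces the fields, transformations and hidden models. Section 3 proves the lower bound and the two primality theorems. Section 4 applies them to multiresolution modeling and examines their sharpness. Section 5 concludes, and Appendix A contains an arithmetic argument.

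## 2 Fields on Tori and Their Transformations

### 2.1 Homogeneous Fields

Let $d\ge2$ and $n\ge4$. The *cross-section* is the nearest-neighbor graph $H=(\mathbb Z/n)^{d-1}$, with $N=n^{d-1}$ sites. Let $\Lambda=\{1,\dots,q\}$ with $q\ge2$, and let $W$ be a symmetric invertible $q\times q$ matrix with positive entries. On the torus $H\times\mathbb Z/L$, the field $X$ is defined by
$$\Pr\{X=x\}\propto\prod_s\prod_{i=1}^d W(x_s,x_{s+e_i}).$$
Single-site potentials can be absorbed in $W$.

A *layer* is a set $H\times\{t\}$. The transfer matrix, indexed by $\sigma,\tau\in\Lambda^H$, is
$$T(\sigma,\tau)=D(\sigma)\prod_{u\in H}W(\sigma_u,\tau_u),\qquad D(\sigma)=\prod_{\{u,v\}\text{ edge of }H}W(\sigma_u,\sigma_v).$$
The partition function is $\operatorname{tr}T^L$. The matrix $T$ is invertible and similar to a real symmetric matrix. By the Perron–Frobenius theorem, its largest eigenvalue $\lambda_0$ is simple and strictly dominant.

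### 2.2 Local Transformations

Let $k$ divide $n$, and let $L=kM$. The coarse torus is $(\mathbb Z/(n/k))^{d-1}\times\mathbb Z/M$.

**Definition 1** *A local transformation of $X$ with factor $k$ is a finite-valued field on the coarse torus of the form*
$$Y_s=\Phi(X_{ks+\Delta},\,\xi_{ks+\Delta}),\qquad \Delta=\{0,\dots,w-1\}^d,$$
*where $\xi$ is an i.i.d. field independent of $X$. The width $w$, the map $\Phi$ and the law of $\xi_s$ do not depend on $M$. It is a block transformation if $w\le k$.*

This class contains subsampling and the homogeneous finite-valued stochastic transformations of [19, §4.4]. It is closed under composition. **For transformations of $X$ we always take $k$ even**, so that $U=T^k$ has positive eigenvalues.

Let $f$ be a function of the coarse layers $0,\dots,a-1$. Its *slab* consists of the fine layers $0,\dots,h$, where $h=k(a-1)+w-1$. Write $\mathbb E[f\mid X]=\tilde f(X_0,\dots,X_h)$, and put
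$$F^\circ(\sigma_0,\sigma_h)=\sum_{\sigma_1,\dots,\sigma_{h-1}}\tilde f(\sigma_0,\dots,\sigma_h)\prod_{t<h}T(\sigma_t,\sigma_{t+1}),\qquad F=F^\circ T^{-h}.$$
For $h=0$, $F^\circ$ is the diagonal matrix of $\tilde f$. On the torus of coarse length $M$,
$$\mathbb E_M f=\frac{\operatorname{tr}(FU^M)}{\operatorname{tr}U^M}\qquad(kM>h).\tag{1}$$
Let $g$ be a second such function, with data $G,h'$, and let $g_j$ be its translate by $j$ coarse layers. Then
$$\mathbb E_{i+j}(f\,g_j)=\frac{\operatorname{tr}(FU^jGU^i)}{\operatorname{tr}U^{i+j}}\qquad(kj>h,\ ki>h').\tag{2}$$
The conditions in (2) say that the two slabs are disjoint.

**Definition 2** *$Y$ is degenerate on $H$ if, for every $M$, any two runs of consecutive coarse layers with disjoint slabs are independent.*

Thus a degenerate field retains none of the correlation between separated slabs of $X$.

### 2.3 Hidden Models

We consider two kinds of local models for $Y$. Their parameters may depend on $H$ but not on $M$, and they must give the law of $Y$ exactly for all large $M$.

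- A *site model* with $Q$ states and range $r\ge1$ is a $Q$-state field $X'$ on the coarse torus, with law proportional to $\prod_sA(x'_{s+\{0,\dots,r\}^d})$ for some $A\ge0$. The field $Y$ must have the law of a local transformation of $X'$ with factor $1$. For instance, $X'$ may be $Y$ itself, or $Y$ coupled with auxiliary variables.
- An *edge model* with $\chi$ states attaches $u_e\in\{1,\dots,\chi\}$ to each coarse edge, with $\Pr\{Y=y\}\propto\sum_u\prod_sA(y_s,(u_e)_{e\ni s})$. The weights may be complex. This is a homogeneous tensor network of bond dimension $\chi$.

**Definition 3** *A complex square matrix $B$ generates $Y$ if $\operatorname{tr}B^M\ne0$ for large $M$ and, for each function $f$ of finitely many coarse layers, there are a matrix $F'$ and an integer $l$ such that*
$$\mathbb E_Mf=\frac{\operatorname{tr}(F'B^{M-l})}{\operatorname{tr}B^M}\quad\text{for all large }M.\tag{3}$$

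The transfer matrix of either model generates $Y$, by the computation which gave (1). For a site model it is indexed by $r$ consecutive layers, and has order $Q^{rN/k^{d-1}}$. For an edge model it is indexed by the edge variables between two layers, and has order $\chi^{N/k^{d-1}}$.

## 3 Prime Fields

### 3.1 Spectral Sums

For a torsion-free abelian group $\Gamma$, let $\mathbb Q[\Gamma]$ be the ring of finite sums $\sum c_g[g]$, with $[g][g']=[gg']$. A finitely generated subgroup of $\Gamma$ is free, and its group ring is a ring of Laurent polynomials. Hence $\mathbb Q[\Gamma]$ is a domain whose units are the sums with one term.

To a square matrix $B$ we associate
$$\langle B\rangle=\sum_{\mu\neq0}\,[\,|\mu|\,]\in\mathbb Q[\mathbb R_{>0}],$$
where $\mu$ runs over the nonzero eigenvalues with multiplicity. Reading $[\lambda]$ as the function $L\mapsto\lambda^L$, the sum $\langle T\rangle$ is the partition function at even lengths.

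**Definition 4** *$X$ is prime on $H$ if $\langle T\rangle$ is irreducible in $\mathbb Q[\mathbb R_{>0}]$.*

The map $\lambda\mapsto\lambda^k$ is an automorphism of $\mathbb R_{>0}$, so $\langle U\rangle$ is then irreducible too.

Given a homomorphism $\ell:\Gamma\to\mathbb R$ and $A\ne0$, the *top* of $A$ is the sum of its terms on which $\ell$ is maximal. Its *width* is the maximum minus the minimum of $\ell$ on its support. Since the ring is a domain, tops multiply and widths add under products.

**Proposition 1** *Let $\Gamma$ and $\Gamma'$ each be equipped with such a homomorphism. Let $A\mapsto A^\flat$ be a multiplicative map from $\mathbb Q[\Gamma]$ to $\mathbb Q[\Gamma']$ which does not increase the width when $A^\flat\neq0$. Assume that $Z^\flat$ is irreducible, that $Z$ and $Z^\flat$ have the same positive width, and that the top of $Z$ has one term. Then $Z$ is irreducible.*

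**Proof.** $Z$ is not a unit, since its width is positive. Let $Z=A_1A_2$. By additivity, $A_i^\flat$ has the same width as $A_i$. One image, say $A_1^\flat$, is a unit. Then $A_1$ has width zero and equals its own top. It therefore divides the top of $Z$, which is a unit. ■

### 3.2 The Lower Bound

**Theorem 1** *Let $X$ be prime on $H$. Let $Y$ be a local transformation with even factor $k$, not degenerate on $H$. If $B$ generates $Y$, then $\langle T^k\rangle$ divides $\langle B\rangle$. The number of nonzero eigenvalues of $B$, with multiplicity, is a positive multiple of $q^N$.*

**Proof.** Let $\Gamma\subset\mathbb R_{>0}$ be generated by the moduli of the nonzero eigenvalues of $U$ and $B$. The ring $\mathbb Q[\Gamma]$ is factorial, and $\langle U\rangle$ is a prime element of it.

Suppose first that $\langle B\rangle=\langle U\rangle S$. The coefficient of $[\lambda_0^k]$ in $\langle U\rangle$ is $1$, so $S$ has integer coefficients by Gauss's lemma. Summing coefficients shows that the number of nonzero eigenvalues of $B$ is a multiple of $q^N$. It is positive because $\operatorname{tr}B^M\ne0$.

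Suppose now that $\langle U\rangle$ does not divide $\langle B\rangle$. We show that $Y$ is degenerate. Fix $f$. Since $U$ is diagonalizable, $\operatorname{tr}(FU^M)=\sum_\lambda c_\lambda\lambda^M$, where $\lambda$ runs over the distinct eigenvalues of $U$. Put $C=\sum c_\lambda[\lambda]$. For large $M$, the numerator of (3) is $\sum_{\mu\ne0}p_\mu(M)\mu^M$, with polynomials $p_\mu$.

Equate (1) and (3), and clear denominators. The sequences $M^i\nu^M$, with $i\geq0$ and $\nu\in\mathbb C^*$, are linearly independent on every tail of the integers. The terms with $i=0$ therefore give an identity in the group ring $\mathbb C[\mathbb C^*]$. Applying the ring homomorphism $[\nu]\mapsto[|\nu|]$ to it, we get
$$C\,\langle B\rangle=\langle U\rangle\sum_\mu p_\mu(0)[\,|\mu|\,]\quad\text{in }\mathbb C[\Gamma].$$

Multiplication by $\langle B\rangle$ is injective on the domain $\mathbb Q[\Gamma]/(\langle U\rangle)$, and it remains injective after tensoring with $\mathbb C$. Hence $C=\langle U\rangle S$ for some $S\in\mathbb C[\Gamma]$. The support of $C$ is contained in that of $\langle U\rangle$. Comparing largest and smallest elements shows that the support of $S$ is contained in $\{1\}$. By (1), $\mathbb E_Mf$ is therefore a constant $\kappa_f$ for $kM>h$. This holds for every $f$.

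Apply this to $fg_j$: the quantity (2) does not depend on $i$. After a rotation of the torus the same product reads $gf_i$, so (2) does not depend on $j$ either. Finally, $U^j/\lambda_0^{kj}$ tends to a rank-one projector $\Pi$. Letting $i,j\to\infty$ shows that (2) equals
$$\operatorname{tr}(F\Pi G\Pi)=\operatorname{tr}(F\Pi)\operatorname{tr}(G\Pi)=\kappa_f\kappa_g .$$
So $Y$ is degenerate. ■

### 3.3 Almost Every Field Is Prime

A valuation will turn the spectrum of $T$ into the partition function of a single layer. We begin with the binary form of the latter. For $S\subset H$, let $\partial S$ be the set of edges with exactly one endpoint in $S$, and put
$$I(x,z)=\sum_{S\subset H}x^{|\partial S|}z^{|S|}.$$

**Proposition 2** *If $n\ge4$ is a power of two, then $I(x^m,z^m)$ is irreducible over $\mathbb Q$ for all $m\ge1$. Consequently $I$ is irreducible in the ring $\mathbb Q[\mathbb Q^2]$ of sums of monomials with rational exponents.*

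**Proof.** Write $m=eo$, with $e$ a power of two and $o$ odd. The polynomial $J(z)=I(x^m,z^e)$ is monic in $z$. Since $H$ is connected, it reduces at $x=0$ to $z^{eN}+1$. This is irreducible over $\mathbb Q$, because $eN$ is a power of two. So $J$ is irreducible over $K=\mathbb Q(x)$.

Let $\alpha$ be a root of $J$. By Capelli's theorem [12, Ch. VI, §9], the binomial $t^o-\alpha$ is irreducible over $K(\alpha)$ unless $\alpha=\theta^p$ for some $\theta\in K(\alpha)$ and some prime $p\mid o$. If the binomial is irreducible, then so is $J(z^o)=I(x^m,z^m)$.

Suppose that $\alpha=\theta^p$. Then $K(\theta)=K(\alpha)$, and $\theta$ is integral over $\mathbb Q[x]$. Its minimal polynomial $g$ lies in $\mathbb Q[x,z]$, and since $p$ is odd,
$$J(z^p)=\prod_{\eta^p=1}g(x,\eta z).$$
Order the monomials by their degree in $x$, then in $z$. The leading coefficient on the right is $c^p$, where $c\in\mathbb Q$ is that of $g$. The graph $H$ is connected and bipartite, so exactly two sets $S$ cut all its edges, and both have $N/2$ sites. The leading coefficient on the left is therefore $2$. But $2$ is not a $p$-th power in $\mathbb Q$. ■

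**Theorem 2** *Let $d\ge2$ and $q\ge2$. If the entries $W_{ab}$, $a\le b$, are algebraically independent over $\mathbb Q$, then $X$ is prime on $H$ for every power of two $n\ge4$. In particular, this holds for Lebesgue-almost every $W$.*

**Proof.** Choose real numbers $\omega_{ab}$, linearly independent over $\mathbb Q$, with $0<\omega_{aa}<1$ and $\omega_{ab}>1$ for $a<b$. Give $W_{ab}$ the weight $\omega_{ab}$. The least weight of a monomial in a polynomial defines a valuation $v$ on $\mathbb Q(W)$. Extend $v$ to the field generated by the eigenvalues of $T$. Its values lie in $\bigoplus\mathbb Q\omega_{ab}$, which we identify with the group $\Gamma$ of monomials in the $W_{ab}$ with rational exponents.

Write $T(\sigma,\tau)=T(\sigma,\sigma)V(\sigma,\tau)$. The diagonal entries of $V$ equal $1$, and its other entries have positive valuation. Each principal minor $\det V_{\mathcal J}$ is thus $1$ plus terms of positive valuation. The $j$-th elementary symmetric function of the eigenvalues is
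$$\sum_{\mathcal J\subset\Lambda^H,\ |\mathcal J|=j}\det V_{\mathcal J}\prod_{\sigma\in\mathcal J}T(\sigma,\sigma).$$
The terms of least weight are copies of one monomial, each with coefficient $+1$, so they do not cancel. The characteristic polynomial of $T$ therefore has the same Newton polygon as $\prod_\sigma(t-T(\sigma,\sigma))$. Hence the eigenvalues and the diagonal entries of $T$ have the same valuations, with multiplicity.

The eigenvalues are real, so $v(|\lambda|)=v(\lambda)$. Since $\Gamma$ is divisible, $v$ extends from the group generated by the $|\lambda|$ to a homomorphism $\varphi:\mathbb R_{>0}\to\Gamma$. We have proved that
$$\varphi\langle T\rangle=\sum_{\sigma\in\Lambda^H}\ \prod_uW_{\sigma_u\sigma_u}\prod_{\{u,v\}}W_{\sigma_u\sigma_v}\quad\text{in }\mathbb Q[\Gamma].\tag{4}$$

Let $\psi$ be the substitution
$$W_{11}\mapsto z^{1/d},\qquad W_{1b}\mapsto xz^{1/(2d)}\ \ (b\ge2),\qquad W_{ab}\mapsto1\ \ (a,b\ge2).$$
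Each site of $H$ has $2(d-1)$ neighbors. So $\psi$ sends the term of $\sigma$ in (4) to $x^{|\partial S|}z^{|S|}$, where $S=\sigma^{-1}(1)$.

Define $A^\flat$ in three steps. Apply $\varphi$, keep the terms of lowest total degree in the variables $W_{ab}$ with $b\ge3$, and apply $\psi$. Each step is multiplicative. In (4) the second step keeps the configurations with values in $\{1,2\}$, so $\langle T\rangle^\flat=I$.

Measure widths by $\deg_z$ on $\mathbb Q^2$, and by $\deg_z\circ\,\psi\circ\varphi$ on $\mathbb R_{>0}$. The map $\flat$ does not increase widths. Both $\langle T\rangle$ and $I$ have width $N$. The top of $\langle T\rangle$ has one term, because only one configuration has $S=H$. Propositions 1 and 2 complete the proof. ■

### 3.4 The Planar Ising Model

Let $d=2$, $\Lambda=\{\pm1\}$ and $W(a,b)=e^{\beta ab}$, with $\beta>0$. Theorem 2 does not cover these weights. Put $a=\sinh2\beta+1/\sinh2\beta\ge2$, and define $\gamma_j>0$ by
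$$\cosh\gamma_j=a-\cos(\pi j/n),\qquad0<j<2n .$$
Put also $\gamma_0=2(\beta^*-\beta)$, where $\sinh2\beta^*\sinh2\beta=1$. It satisfies the same equation. Notice that $\gamma_{2n-j}=\gamma_j$.

We use Kaufman's theorem [10], in the sign convention of [9, (144)–(145)]. Up to the common factor $(2\sinh2\beta)^{n/2}$, the eigenvalues of $T$ are
$$\exp\Big(\tfrac12\sum_{j\text{ odd}}\pm\gamma_j\Big)\qquad\text{and}\qquad\exp\Big(\tfrac12\sum_{j\text{ even}}\pm\gamma_j\Big),\qquad 0\le j<2n.\tag{5}$$
The number of minus signs is even in the first family and odd in the second. The two families correspond respectively to eigenvectors which are even and odd under reversal of all spins.

**Proposition 3** *For every $\beta>0$ there is $m_0\ge3$ with the following property. If $2^{m_0}\mid n$ and $\sum_{j=0}^nc_j\gamma_j=0$ with rational $c_j$, then $c_j=0$ for all odd $j$.*

The proof is given in Appendix A.

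**Theorem 3** *For every $\beta>0$, the planar zero-field Ising model is prime on $\mathbb Z/n$ whenever $2^{m_0(\beta)}$ divides $n$.*

**Proof.** By Proposition 3, there is a homomorphism from $\mathbb R_{>0}$ to the monomials with rational exponents in $x_1,x_3,\dots,x_{n-1}$ which sends $e^{\gamma_j}$ to $x_j$ for odd $j<n$, and to $1$ for even $j$. By (5), it sends $\langle T\rangle$, up to a unit, to
$$P=\tfrac12\prod_j(x_j+2+x_j^{-1})+\tfrac12\prod_j(x_j-2+x_j^{-1})+2^{n-1}.$$
Measure widths by total degree. The top of $\langle T\rangle$ has one term, and its width is preserved because its coefficients are positive. By Proposition 1 it suffices to prove that $P$ is irreducible.

Consider first $\Theta(x,y)=(x+x^{-1})(y+y^{-1})+4$. We have
$$xy\,\Theta=\big(y(x+\mathrm i)+\mathrm i(x-\mathrm i)\big)\big(y(x-\mathrm i)-\mathrm i(x+\mathrm i)\big).$$
Replace $(x,y)$ by $(x^m,y^m)$. The first factor is primitive in $y$, and it is irreducible over $\mathbb C$ by Eisenstein's criterion at a root of $x^m-\mathrm i$. The second factor is its complex conjugate and is not associated to it. A rational divisor contains both or neither. Thus $\Theta$ is irreducible in $\mathbb Q[\mathbb Q^2]$.

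Let $P=A_1A_2$, and fix an odd $j\ne1$. Take tops with respect to the total degree in the variables other than $x_1,x_j$. The top of $P$ is a monomial times $\Theta(x_1,x_j)$. So the top of one factor is associated to $\Theta(x_1,x_j)$, and this factor has width at least $2$ in both $x_1$ and $x_j$. Since $P$ has width $2$ in each variable, the other factor has width $0$ in both.

The factor of width $0$ in $x_1$ does not depend on $j$. It has width $0$ in every variable, so it is a unit. ■

## 4 Consequences and Applications

In Sections 4.1 and 4.2, the corollaries assume that $X$ and $H$ are as in Theorem 2 or Theorem 3, and that the scale factor is even and divides $n$.

### 4.1 Coupling with Auxiliary Variables

**Corollary 1** *Let $Y$ be a local transformation with factor $k$, not degenerate on $H$.*

1. *Every edge model of $Y$ has $\chi\ge q^{k^{d-1}}$. If $Y$ is a block transformation, the least possible $\chi$ is exactly $q^{k^{d-1}}$.*
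2. *Every site model of $Y$ has $r\log Q\ge k^{d-1}\log q$. There is always one with $r=1$ and $\log Q\le d\,k^{d-1}\log q$.*

**Proof.** The lower bounds follow from Theorem 1 and the matrix orders given in Section 2.3.

The first upper bound is exact blocking [15]. Let the variable on the edge $(s,s+e_i)$ be a copy of the $k^{d-1}$ states of block $s+e_i$ which are adjacent to block $s$. For a configuration of block $s$, multiply the conditional probability of $y_s$ by the weights of the fine edges which lie in the block or leave it in a positive direction. Let $A$ be the sum of these products over the block configurations which agree with the copies on the $d$ incoming coarse edges. This is an edge model of $Y$.

For the second upper bound, restrict $X$ to the sites having a coordinate divisible by $k$, and group these sites by blocks. Each group has $k^d-(k-1)^d\le dk^{d-1}$ sites. The discarded sites form separate cubes, and the neighbors of cube $s$ lie in the blocks $s$ and $s+e_i$. Summing over each cube, as in [19, Theorem 2], gives a homogeneous field of range $1$. Given this field, the cubes can be resampled independently and locally, after which $\Phi$ is applied. ■

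Thus a nondegenerate block transformation which keeps one noisy bit per block needs edge variables as large as one which keeps the whole block.

### 4.2 Subsampling and the Renormalization Group

For the Ising model, call a transformation *monotone* if, for some real function $g$, the function $m(x)=\mathbb E[g(Y_0)\mid X=x]$ is increasing and nonconstant. Subsampling and the majority rule are monotone. So is the binary transformation of Gidas [7], for which $m(x)=\tanh(\rho\sum_{t\in\Delta}x_t)$ with $\rho>0$.

**Proposition 4** *Let $n\ge w$.*

1. *If two constant images give different conditional laws to $Y_0$, then the transformation is nondegenerate for almost every $W$.*
2. *A monotone transformation of the planar zero-field Ising model is nondegenerate for every $\beta>0$.*

**Proof.** (1) Choose $g$ whose conditional mean distinguishes the two images. Fix a torus and two coarse sites with disjoint slabs. The covariance of $g(Y)$ at these sites is a rational function of $W$, regular at the identity matrix. There $X$ is a uniformly chosen constant image, and the covariance is a positive variance. So the rational function vanishes only on a null set.

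(2) We use the FKG inequality [5]: increasing functions of a ferromagnetic Ising model have nonnegative covariance, also when some spins are fixed. Let $m,m'$ be increasing. Since $\mathbb E[m\mid X_u]=\mathbb Em+\operatorname{cov}(m,X_u)X_u$, conditioning on $X_u$ gives $\operatorname{cov}(m,m')\ge\operatorname{cov}(m,X_u)\operatorname{cov}(X_u,m')$. Using this twice,
$$\operatorname{cov}(m,m')\ge\operatorname{cov}(m,X_u)\operatorname{cov}(X_u,X_v)\operatorname{cov}(X_v,m').\tag{6}$$
Let $u$ be a site on which $m$ depends, and let $m',v$ be translates of $m,u$ to a disjoint slab. If $X^{u,+}$ denotes $X$ with the spin at $u$ set to $+1$, FKG gives
$$\mathbb E[m\mid X_u=1]\ge\mathbb E[m(X^{u,+})\mid X_u=-1]>\mathbb E[m\mid X_u=-1].$$
So the outer factors in (6) are positive. The middle factor is positive for a ferromagnet on a connected graph. ■

**Corollary 2** *Build a pyramid over $X$ by successive local transformations with factor $2$. If level $j$ is nondegenerate, each of its site models satisfies $r\log Q\ge2^{j(d-1)}\log q$. In particular, it has no site model with $q$ states and range $1$.*

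**Proof.** Level $j$ is a local transformation with factor $2^j$, and Corollary 1 applies. ■

Hence no nondegenerate local transformation has $X$ as an exact fixed point on these tori. This includes the critical planar Ising model. A single nondegenerate step from that model already excludes every homogeneous binary or ternary field with the 8-neighborhood system, and every local transformation of such a field.

### 4.3 The Two Hypotheses Are Needed

Primality cannot simply be omitted from Theorem 1. Let $X$ be a pair of independent fields with $q_1$ and $q_2$ states. A block transformation which reads only the first has an edge model with $q_1^{k^{d-1}}$ states.

The degenerate case occurs even for positive transformations which depend on $X$. Put
$$\varepsilon_s=\mathbf 1\{X_{ks}=1\}-\Pr\{X_{ks}=1\mid\text{neighbors of }ks\},$$
and draw the $Y_s=\pm1$ independently given $X$, with probabilities $(1\pm\varepsilon_s)/2$. Given the states outside the sublattice $k\mathbb Z^d$, the $\varepsilon_s$ are independent and centered. So $Y$ is i.i.d. and has an edge model with $\chi=1$.

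### 4.4 Infinite Cylinders

Theorem 1 uses the dependence of the law on the length of the torus. For the usual transformations, an exponential bound survives on the cylinder $\mathbb Z/n\times\mathbb Z$ obtained as $M\to\infty$.

**Theorem 4** *Consider the planar zero-field Ising model with $e^\beta$ transcendental, and a fixed monotone transformation with even factor $k$. There is $c>0$ such that, for all $n\ge\max(w,4)$ divisible by $k$, the covariance*
$$C(t)=\operatorname{cov}\big(g(Y_{0,0}),g(Y_{0,t})\big),\qquad kt\ge w,$$
*on the cylinder is a sum of at least $c\,2^{n/2}$ distinct exponentials with nonzero coefficients.*

**Proof.** Letting $i\to\infty$ in (2) gives $C(t)=\sum_{\lambda\ne\lambda_0}c_\lambda(\lambda/\lambda_0)^{kt}$, over the distinct eigenvalues of $T$. Let $\lambda_1$ be the largest eigenvalue in the second family of (5), and put $\mu_j=e^{\gamma_j}$. Since $\gamma_n-\gamma_0=4\beta$,
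$$\lambda_0=(2\sinh2\beta)^{n/2}\prod_{j<n,\ j\text{ odd}}\mu_j,\qquad\frac{\lambda_1}{\lambda_0}=e^{2\beta}\prod_{j=1}^{n-1}\mu_j^{(-1)^j}.$$

We first show that $c_{\lambda_1}\neq0$. Spins are odd functions, so their covariances at layer distance $t$ are $O((\lambda_1/\lambda_0)^t)$. In the basis of products of spins, $D^{1/2}W^{\otimes n}D^{1/2}$ splits into an even and an odd block, both with positive entries. Their leading eigenvectors $\psi_0,\psi_1$ therefore satisfy $(\psi_1,\sigma_u\psi_0)>0$. So the covariance of two spins in one column is at least a positive multiple of $(\lambda_1/\lambda_0)^t$.

By (6), $C(t)$ is at least a positive multiple of $(\lambda_1/\lambda_0)^{kt}$. For $b$ large, $b\sum_{u\in\Delta}x_u-m(x)$ is increasing, so FKG bounds $C(t)$ above by $b^2$ times a sum of spin covariances. Hence $C(t)$ has exact order $(\lambda_1/\lambda_0)^{kt}$, and $c_{\lambda_1}\ne0$.

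The number $a$ is transcendental. Put $E=\overline{\mathbb Q}(a)$. Each $\mu_j$ is quadratic over $E$, and its discriminant, as a polynomial in $a$, has the roots $\cos(\pi j/n)\pm1$. For $0<j<n$ these roots are all distinct. So $E(\mu_1,\dots,\mu_{n-1})$ has Galois group $\{\pm1\}^{n-1}$ over $E$, acting by $\mu_j\mapsto\mu_j^{\pm1}$. In particular the $\mu_j$ are multiplicatively independent.

Let $K$ be generated over $E$ by $e^\beta$ and the finitely many values of $m$. The algebraic closure of $E$ in $K$ has a finite degree $\nu$, independent of $n$. Over $K$, the Galois group is a subgroup of $\{\pm1\}^{n-1}$ of index at most $\nu$. At least $2^{n/2-1}/\nu$ of its elements fix all $\mu_j$ with $j$ odd. They fix $K(\lambda_0)$ and give distinct images of $(\lambda_1/\lambda_0)^k$.

The entries of $\Pi$, and hence all values $C(t)$, lie in $K(\lambda_0)$. So do the coefficients of the minimal linear recurrence of $C$. Its roots are the numbers $(\lambda/\lambda_0)^k$ with $c_\lambda\neq0$, and they include all these images. ■

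Consequently, if the layers of $Y$ are a local transformation of a stationary Markov chain, that chain has at least $c\,2^{n/2}$ states. A chain with $Q^{rn/k}$ states can serve for arbitrarily large $n$ only if $r\log_2Q\ge k/2$.

## 5 Conclusion

For a prime field on tori, neither tuning the transformation nor adding hidden variables yields an exact homogeneous coarse model with a smaller transfer matrix, unless separated layers become independent. On dyadic tori this covers almost every isotropic nearest-neighbor field and, for large widths, the planar zero-field Ising model at every temperature. For nondegenerate block transformations, plain blocking gives an optimal edge model.

These bounds concern exact models. They do not limit approximations, and Theorem 1 does not apply to parameters which vary with the length. We have not treated the full lattice $\mathbb Z^d$, nor the zero-field Ising model in dimension $d\ge3$.

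## A Independence of the Ising Modes

Let $\mathbb Q^c$ be the field generated by all roots of unity. Put $K=\mathbb Q^c(a)$ and
$$\delta(x)=(2a-x-x^{-1})^2-4 .$$
We use two published theorems, combined as in the cyclotomic Hilbert irreducibility theorem of [3].

- **Loxton [16].** For every $R$ there is $l$ such that every algebraic integer in $\mathbb Q^c$ whose conjugates have modulus at most $R$ is a sum of at most $l$ roots of unity.
- **Laurent [13].** The torsion points of a closed subvariety $\mathcal V\subset(\mathbb C^*)^r$ are covered by finitely many translates of subtori, each contained in $\mathcal V$.

**Proposition 5** *Let $a\ge2$. Call a root of unity $\zeta$ exceptional if there is a root of unity $\xi\ne\zeta^{\pm1}$ such that $\delta(\xi)\ne0$ and $\delta(\zeta)\delta(\xi)$ is a square in $K$. There are only finitely many exceptional $\zeta$.*

**Proof.** Suppose that $a$ is transcendental. Then $\delta(\zeta)$ is a polynomial in $a$ with the simple roots $\operatorname{Re}\zeta\pm1$. The product can be a square only if $\operatorname{Re}\xi=\operatorname{Re}\zeta$, so no $\zeta$ is exceptional.

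Suppose that $a$ is algebraic, of degree $e$ over $\mathbb Q^c$. Let $\eta^2=\delta(\zeta)\delta(\xi)$ with $\eta\in K$, and write $\eta=\sum_{i<e}\eta_ia^i$ with $\eta_i\in\mathbb Q^c$. We have $\eta_i=\operatorname{Tr}_{K/\mathbb Q^c}(\eta a_i^*)$, where $(a_i^*)$ is the basis dual to $(a^i)$ for the trace.

The equation for $\eta^2$ bounds the denominator and all the conjugates of $\eta$, uniformly in $\zeta,\xi$. The same is then true of each $\eta_i$. By Loxton's theorem, $\eta=\sum_{i=1}^lb_i\omega_i$, where $l$ is bounded, the $b_i$ lie in a fixed finite set, and the $\omega_i$ are roots of unity.

Assume that infinitely many $\zeta$ are exceptional. Infinitely many of them share the same $l$ and $b_i$. The corresponding $(\zeta,\xi,\omega_1,\dots,\omega_l)$ are torsion points of the variety
$$\Big(\sum b_iw_i\Big)^2=\delta(x)\delta(y).$$
By Laurent's theorem, one of them lies on a translate of a subtorus, contained in this variety, on which $x$ is not constant. Restrict to a one-parameter subgroup, translated to that point, on which $x$ is still not constant. We obtain integers $p>0$ and $p'$ such that
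$$\delta(\zeta t^p)\,\delta(\xi t^{p'})\quad\text{is a square in }\mathbb C[t,t^{-1}].$$

Define $\rho>\rho'\ge1$ by $\rho+\rho^{-1}=2a+2$ and $\rho'+\rho'^{-1}=2a-2$. The zeros of $\delta$ are $\rho^{\pm1}$, which are simple, and $\rho'^{\pm1}$. The zeros of largest modulus of $\delta(\zeta t^p)$ are the solutions of $\zeta t^p=\rho$. They are simple and have modulus $\rho^{1/p}$.

If $p'=0$, the second factor is a nonzero constant, and the product is not a square. Otherwise the zeros of largest modulus of the second factor are simple and have modulus $\rho^{1/|p'|}$. All zeros of the product have even multiplicity, so $|p'|=p$ and these two sets of zeros coincide. This gives $\xi=\zeta$ if $p'=p$, and $\xi=\zeta^{-1}$ if $p'=-p$. Both are excluded. ■

**Proof of Proposition 3.** Put $\zeta_j=e^{\mathrm i\pi j/n}$ and $\mu_j=e^{\gamma_j}$. Omit the index $0$ if $\gamma_0=0$. Then $\mu_j+\mu_j^{-1}\in K$ and $(\mu_j-\mu_j^{-1})^2=\delta(\zeta_j)\ne0$.

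Each element $\tau$ of the finite Galois group of $K(\mu_0,\dots,\mu_n)/K$ sends $\mu_j$ to $\mu_j^{\epsilon_j(\tau)}$, where $\epsilon_j$ is a character with values $\pm1$. We have $\epsilon_i=\epsilon_j$ exactly when $\delta(\zeta_i)\delta(\zeta_j)$ is a square in $K$.

If $2^{m_0}\mid n$ and $j$ is odd, the order of $\zeta_j$ is divisible by $2^{m_0+1}$. By Proposition 5, $\zeta_j$ is not exceptional once $m_0$ is large. Hence $\epsilon_j\ne\epsilon_i$ for all other indices $i$ in $[0,n]$.

We may assume that the $c_i$ are integers, so that $\prod\mu_i^{c_i}=1$. Applying $\tau$ and taking logarithms gives $\sum_ic_i\epsilon_i(\tau)\gamma_i=0$. Multiply by $\epsilon_j(\tau)$ and average over $\tau$. By orthogonality of characters, $c_j\gamma_j=0$. ■
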